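# How Little Is Needed to Prove a Width Limit for Loss Barriers?

Claude

*Autonomous unpublished manuscript*

## Abstract

Under the maximal update parameterization (μP), the loss along the segment between two branches of an SGD run converges as width grows. Anonymous (2027) derive this from the tensor program master theorem, which carries the probabilistic difficulty. We give a short, self-contained proof of their full result, including the almost sure rate $N^{-1/2+\varepsilon}$ on finite grids and uniform convergence along the segment. The proof deletes the first matrix-vector product of the computation with a rank-one identity and inducts on the number of products that remain. It uses no Gram matrices and does not construct the limiting dynamics.

## 1 Introduction

Infinite-width limits help explain why networks of different sizes can train alike. Anonymous (2027) bring this viewpoint to *linear mode connectivity*. They split a training run into two branches and prove that, under μP, the loss barrier between the branches has a limit (their Theorem 4.1, formally Theorems D.3 and D.5).

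The obstacle is that training reuses each random matrix and its transpose on vectors that depend on that matrix. The standard remedy is to condition on all earlier products. This brings in inverses of Gram matrices, which may become singular in the limit. The original proof leaves these issues to the master theorem of Yang & Littwin (2023), which also gives rules for computing the limit. The barrier theorem never uses those rules, so we ask:

*Can we prove convergence without ever conditioning on a sequence of earlier products?*

We can, because the *first* product has no predecessors. Once it is removed, what remains is a computation of the same kind with one product fewer.

Our **contributions** are:

- A four-step proof that averages in such computations converge at rate $N^{-1/2+\varepsilon}$, with no nondegeneracy assumption (prop. A.4). It rests on Gaussian rotation invariance, Markov's inequality, a net bound, and Borel–Cantelli.
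- A deduction of the barrier theorem with its original hypotheses and all its conclusions (thm. A.2). We assume no lemma of Anonymous (2027) and no master or state-evolution theorem.

## 2 Related Work

**Scaling limits.** Yang & Hu (2021) introduced μP and expressed SGD as a tensor program. Yang (2020) proves master theorems by Gaussian conditioning. Singular Gram matrices are handled there through rank stability or, in Appendix N, by rewriting the program while maintaining an orthogonal core set and a set of vanishing vectors. Yang & Littwin (2023, § 4) obtain the rate by comparing program vectors with i.i.d. vectors up to vanishing errors. They first treat a restricted language, using rank stability, and then the full one. These are the closest earlier proofs. We borrow the idea of rewriting a program, and our relation $\approx$ is essentially Yang and Littwin's equivalence. We need neither rank stability, core sets, nor the two stages.

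Recent work pursues finer or broader conclusions. Altrock & Dereich (2026) build an operator representation of the μP limit and couple networks to it uniformly on compact input sets. This extends their earlier coupling for finitely many inputs, which we know only through that account. Mosig García (2026) obtains rates for backward passes and kernel-regime training when the limiting Gram matrices are nondegenerate. Wen et al. (2026) prove a central limit theorem for smooth programs whose averages do not feed into matrix products.

**Gaussian conditioning.** The technique goes back to Bolthausen (2014) and Bayati & Montanari (2011). Our rank-one identity is its simplest case, and Lu (2021) applies it recursively to simulate random-matrix dynamics. Reeves (2025) gives a relatively simple coupling proof of state evolution and suggests that decompositions like Lu's could offer another route. Like Reeves, we probe the matrix along an idealized vector instead of the true iterate. His bounds assume globally Lipschitz maps and a positive definite covariance, and both can fail here. To our knowledge, the new element is an induction hypothesis that allows inputs to depend on the matrices through small errors. With it, a single rank-one step is the entire inductive argument.

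**Linear mode connectivity.** The branching experiment is due to Frankle et al. (2020). The theorem, the encoding of both branches in one program, and the use of equicontinuity along the chord are due to Anonymous (2027). We reprove what we use. Their separate induction bounding the weights during training becomes unnecessary, since those bounds follow from prop. A.4.

## 3 Preliminaries

**Notation.** For $a,w\in\mathbb R^N$, let $a\odot w$ be the coordinatewise product, and put

$$\langle a\rangle:=\frac1N\sum_k a_k,\qquad \langle a,w\rangle:=\langle a\odot w\rangle,\qquad \|a\|:=\langle a,a\rangle^{1/2},\qquad a\otimes w:=\frac{aw^\top}{N}.$$

Square matrices carry the operator norm. Thus $\|a\otimes w\|=\|a\|\|w\|$ and $\|a\|_\infty\le\sqrt N\|a\|$. We identify scalars with constant vectors and write $|\cdot|$ for the Euclidean norm in fixed dimension.

**Model and training.** The depth $L$, input and output dimensions, batch size, learning rate $\eta$, and horizon $T$ are fixed. A parameter $\theta$ consists of input columns $u_j\in\mathbb R^N$ ($j\le d_{\rm in}$), hidden matrices $W_l\in\mathbb R^{N\times N}$ ($1\le l\le L$), and readout vectors $v_c\in\mathbb R^N$ ($c\le d_{\rm out}$). The network is

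$$h_0=\sum_j x_ju_j,\qquad h_l=W_l\,\varphi(h_{l-1}),\qquad [f_\theta(x)]_c=\langle v_c,\varphi(h_L)\rangle. \tag{1}$$

All initial entries are independent, with law $\mathcal N(0,1)$ in $u_j,v_c$ and $\mathcal N(0,1/N)$ in $W_l$. For an example $(x,y)$ and loss $\ell$, backpropagation computes

$$\chi=\nabla\ell(f_\theta(x),y),\qquad g_L=\varphi'(h_L)\odot\sum_c\chi_cv_c,\qquad g_{l-1}=\varphi'(h_{l-1})\odot W_l^\top g_l. \tag{2}$$

An SGD step adds the minibatch average of

$$\delta u_j=-\eta\,x_jg_0,\qquad \delta W_l=-\eta\,g_l\otimes\varphi(h_{l-1}),\qquad \delta v_c=-\eta\,\chi_c\,\varphi(h_L). \tag{3}$$

This is the μP model of Anonymous (2027, § D.1). Its readout rows are $v_c^\top/N$, and its input, hidden, and output learning rates are $\eta N$, $\eta$, and $\eta/N$.

**Branching and interpolation.** A *history* $\mathcal H$ is a pair of minibatch sequences of length $T$ that agree for the first $b$ steps. From one initialization $\theta_N^{(0)}$, they produce trajectories $\theta_A^{(t)}$ and $\theta_B^{(t)}$. Fix evaluation data $(x_i,y_i)_{i=1}^M$. For $s\in[0,1]$, let $F_N^{(t)}(s)\in\mathbb R^{Md_{\rm out}}$ collect the predictions of $(1-s)\theta_A^{(t)}+s\theta_B^{(t)}$ on these data.

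Write $\Lambda(F):=M^{-1}\sum_i\ell(F_i,y_i)$ and $\overline F(s):=(1-s)F(0)+sF(1)$. A prediction curve $F$ determines the nonlinear interpolation gap, Jensen gap, and chord deviation:

$$\begin{aligned} G(s)&:=\Lambda(F(s))-\Lambda(\overline F(s)),\\ J(s)&:=(1-s)\Lambda(F(0))+s\Lambda(F(1))-\Lambda(\overline F(s)),\\ C(s)&:=G(s)-J(s). \end{aligned}\tag{4}$$

## 4 Elimination and Scaling of Loss Barriers

**Motivating example.** Consider $W^\top\varphi(W\mathbf 1)$, which uses one Gaussian matrix twice. Put $z:=W\mathbf 1$, and obtain $W'$ from $W$ by resampling its action on $\mathbf 1$. Then $W'$ is a full Gaussian matrix independent of $z$, and

$$W^\top\varphi(z)=W'^\top\varphi(z)-\langle W'^\top\varphi(z)\rangle\mathbf 1+\langle z,\varphi(z)\rangle\mathbf 1 .$$

If we treat $z$ as an input, only one product is left to compute. The dependence between the two uses of $W$ has become an ordinary average. Repeating this step removes every product from a training run and leads to the following result.

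**Theorem 4.1** (μP, informal). *Almost surely, $C_N^{(t)},J_N^{(t)},G_N^{(t)}$ converge uniformly on $[0,1]$ to Lipschitz curves determined by the history. At each fixed $s$, the error is $o(N^{-1/2+\varepsilon})$ for every $\varepsilon>0$.*

The formal statement and its complete proof are in § A. Degeneracy causes no trouble there because each step normalizes just one vector, and that vector has i.i.d. coordinates. Either its second moment is a positive constant, or it is exactly zero almost surely.

## 5 Conclusion

The μP limit of loss barriers follows from one rank-one identity and estimates for i.i.d. averages. The argument does not replace the master theorem in its other roles: we give no explicit calculus for the limit, and we do not treat adaptive optimizers or non-Gaussian weights. The barrier theorem involves none of these. The kernel-regime limit in Anonymous (2027, Theorem 4.2) is a separate result that we do not revisit.

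## A Width Limit for Loss Barriers

### A.1 Assumptions and Formal Statement

The hypotheses are those of Anonymous (2027, Assumption D.2), and the theorem combines their Theorems D.3 and D.5.

**Assumption A.1** (Smoothness and randomness).

- The activation $\varphi$ is $C^2$, with $\varphi'$ bounded and $\varphi''$ of polynomial growth.
- Labels lie in a standard Borel space, and $\ell$ is jointly measurable. Each $\ell(\cdot,y)$ is $C^2$, with gradient and Hessian of polynomial growth.
- One history $\mathcal H$ serves all widths and is independent of each $\theta_N^{(0)}$. The initializations may be coupled arbitrarily across widths.

**Theorem A.2** (Width limit of barrier curves). *Under assumption A.1, there are curves $F_\infty^{(t)}$, $b\le t\le T$, with associated curves $C_\infty^{(t)},J_\infty^{(t)},G_\infty^{(t)}$ given by (4), all Lipschitz in $s$ and measurable functions of $\mathcal H$ alone, such that the following hold for $X\in\{F,C,J,G\}$.*

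*(i) For every finite nonempty $\mathcal S\subset[0,1]$ and every $\varepsilon>0$, almost surely*

$$N^{1/2-\varepsilon}\max_{b\le t\le T}\ \max_{s\in\mathcal S}\big|X_N^{(t)}(s)-X_\infty^{(t)}(s)\big|\to0 .$$

*(ii) Almost surely,*

$$\max_{b\le t\le T}\ \sup_{s\in[0,1]}\big|X_N^{(t)}(s)-X_\infty^{(t)}(s)\big|\to0 .$$

*Both statements also hold conditionally on almost every history.*

By (ii), the barrier $\max_sC_N^{(t)}(s)$ converges almost surely as well.

### A.2 Eliminating Matrix Products

Random objects in this subsection are sequences indexed by $N$, with arbitrary dependence across widths. Write $\xi=\widetilde O(N^\alpha)$ if, almost surely, $N^{-\alpha-\varepsilon}\xi\to0$ for every $\varepsilon>0$. Write $a\approx a'$ if $\|a-a'\|=\widetilde O(N^{-1/2})$.

A *Gaussian source* consists of an $N\times m$ array $Z$ with $\mathcal N(0,1)$ entries and $N\times N$ matrices $W_1,\dots,W_L$ with $\mathcal N(0,1/N)$ entries. Here $m$ is fixed, and at each width all entries are independent.

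A *profile* is a Borel function $\psi:\mathbb R^m\to\mathbb R$ of polynomial growth, deterministic and independent of $N$. Applying it to the rows of $Z$ gives a vector $\psi(Z)$ with i.i.d. coordinates, whose mean we denote by $\mathbb E\psi$. We use three standard estimates:

$$\|\psi(Z)\|_\infty=\widetilde O(1),\qquad \langle\psi(Z)\rangle\approx\mathbb E\psi,\qquad \|W_l\|\le8\ \text{ for all large }N\text{, a.s.} \tag{5}$$

To verify them, note that the coordinates of $\psi(Z)$ have all moments. Their centered sum has $2p$-th moment $O(N^p)$, because a term in the expansion has mean zero if some index appears exactly once. Markov's inequality therefore gives, for every integer $p\ge1$,

$$\mathbb P\big(\|\psi(Z)\|_\infty>N^\varepsilon\big)=O(N^{1-2p\varepsilon}),\qquad \mathbb P\big(|\langle\psi(Z)\rangle-\mathbb E\psi|>N^{\varepsilon-1/2}\big)=O(N^{-2p\varepsilon}).$$

The Euclidean unit sphere has a $1/4$-net of size at most $9^N$, and $\|W_l\|\le2\max e^\top W_le'$ over pairs $e,e'$ in that net (Vershynin, 2018, §§ 4.2 and 4.4). Each $e^\top W_le'$ is $\mathcal N(0,1/N)$, so $\mathbb P(\|W_l\|>8)\le81^N\exp(-8N)$. For large $p$ all three bounds are summable, and Borel–Cantelli yields (5).

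**Definition A.3** (Regular vectors and programs). A random vector $a$ is *$Z$-regular* if $a\approx\psi(Z)$ for some profile $\psi$. The error $a-\psi(Z)$ may depend on anything, including the matrices.

A *program* starts from finitely many input vectors and runs a finite list of instructions, the same at every width. Each instruction forms a new vector from earlier ones in one of three ways:

- **Map:** $\Phi(a^1,\dots,a^n)$, applied coordinatewise, where $\Phi$ is $C^1$ and $\nabla\Phi$ has polynomial growth.
- **Average:** the constant vector $\langle a\rangle$.
- **Product:** $W_la$ or $W_l^\top a$.

**Proposition A.4** (Convergence of averages). *Take any Gaussian source and any program with $Z$-regular inputs. For every vector $a$ of the program, there is a deterministic constant $\mu$ with $\langle a\rangle\approx\mu$.*

*Proof.* We induct on the number $k$ of products, for all sources and programs at once.

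**Step ①: Maps and averages preserve regularity.** If $a\approx\psi(Z)$, then Cauchy–Schwarz and (5) give $\langle a\rangle\approx\mathbb E\psi$, so $\langle a\rangle$ is regular. Moreover,

$$\|a\|_\infty\le\|\psi(Z)\|_\infty+\sqrt N\,\|a-\psi(Z)\|=\widetilde O(1).$$

Now suppose $a^i\approx\psi_i(Z)$ for $i\le n$. All coordinates of these $2n$ vectors are uniformly $\widetilde O(1)$, and $|\nabla\Phi|$ is $\widetilde O(1)$ on a centered ball of radius $\widetilde O(1)$. By the mean value theorem,

$$\big\|\Phi(a^1,\dots,a^n)-\Phi(\psi_1(Z),\dots,\psi_n(Z))\big\|\le\widetilde O(1)\sum_i\|a^i-\psi_i(Z)\|=\widetilde O(N^{-1/2}).$$

Since $\Phi(\psi_1,\dots,\psi_n)$ is a profile, maps preserve regularity too. This settles $k=0$.

Let $k\ge1$. Every vector preceding the first product is regular, so we may count these vectors as inputs. Transposing a source matrix leaves a Gaussian source. We may thus assume that the first instruction is $Wa$, where $W$ is a source matrix and $a\approx\psi(Z)$.

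**Step ②: Choose a direction that depends only on $Z$.** Put $r:=\|\psi(Z)\|$ and $\sigma:=(\mathbb E\psi^2)^{1/2}$. Let $q:=\psi(Z)/r$ if $r>0$, and $q:=\mathbf 1$ otherwise. Then $q$ is a function of $Z$, with $\|q\|=1$ and $\psi(Z)=rq$.

We claim that $q$ is regular and that $a\approx\sigma q$. If $\sigma=0$, then almost surely $\psi(Z)=0$ and $q=\mathbf 1$, so both claims hold. If $\sigma>0$, then (5) applied to $\psi^2$ gives

$$\|\psi(Z)-\sigma q\|=|r-\sigma|\le|r^2-\sigma^2|/\sigma=\widetilde O(N^{-1/2}),$$

so $q\approx\psi(Z)/\sigma$ and $a\approx\sigma q$. In either case, the bound on $\|W\|$ in (5) yields

$$Wa\approx\sigma z,\qquad\text{where } z:=Wq. \tag{6}$$

**Step ③: Resample the matrix in that direction.** Enlarge the probability space, which does not affect the claim, by a standard Gaussian vector $\tilde z$ independent of everything else. Set

$$W':=W(I-q\otimes q)+\tilde z\otimes q .$$

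At a given width, condition on $Z$ and the other source matrices. This fixes $q$ and leaves the law of $W$ unchanged. Choose an orthogonal matrix $Q$ with first column $q/\sqrt N$. By rotation invariance, $WQ$ has i.i.d. $\mathcal N(0,1/N)$ entries. Its first column is $z/\sqrt N$, and replacing that column by $\tilde z/\sqrt N$ produces $W'Q$.

Hence $z$ is standard Gaussian, $W'$ has i.i.d. $\mathcal N(0,1/N)$ entries, and the two are independent. This joint law does not depend on the conditioning. Therefore $Z':=(Z,z)$, $W'$, and the other matrices form a Gaussian source.

**Step ④: Delete the first product.** The matrices $W$ and $W'$ agree on $q^\perp$, and $Wq=z$. Thus $W=W'(I-q\otimes q)+z\otimes q$, and for every vector $w$,

$$\begin{aligned} Ww&=W'\big(w-\langle q,w\rangle q\big)+\langle q,w\rangle z,\\ W^\top w&=w'-\langle q,w'\rangle q+\langle z,w\rangle q,\qquad w':=W'^\top w. \end{aligned}\tag{7}$$

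Each line uses maps, averages, and exactly one product.

Delete the first instruction and add $q$, $z$, and the vector $Wa$ itself to the inputs. Rewrite every later product involving $W$ by (7). The resulting program runs over the new source, has $k-1$ products, and contains every vector of the original program exactly. Its inputs are $Z'$-regular: the old inputs and $q$ are already $Z$-regular, $z$ is a column of $Z'$, and $Wa$ is covered by (6). The induction hypothesis completes the proof. □

### A.3 From Averages to Barrier Curves

*Proof of thm. A.2.* In the first two steps, we fix a deterministic history and any coupling of the initializations.

**Step ①: Finitely many interpolation points.** Take the source whose matrices are the $W_l^{(0)}$ and whose array $Z$ has columns $u_j^{(0)},v_c^{(0)}$. Use these columns as inputs. Call a parameter $\theta$ *representable* if there is a program that contains its vectors $u_j,v_c$ and, for each $l$, vectors $a_i,a_i'$ with

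$$W_l=W_l^{(0)}+\sum_{i=1}^n a_i\otimes a_i',\qquad n\text{ independent of }N. \tag{8}$$

For such a parameter,

$$W_lw=W_l^{(0)}w+\sum_i\langle a_i',w\rangle a_i,\qquad W_l^\top w=W_l^{(0)\top}w+\sum_i\langle a_i,w\rangle a_i' .$$

Polynomials are admissible maps, and by assumption A.1 so are $\varphi$, $\varphi'$, and each $\partial_c\ell(\cdot,y)$. Hence the passes (1) and (2) can be appended to the program, and the update (3) preserves representability. Fixed convex combinations preserve it too, since the coefficients of $W_l^{(0)}$ sum to one.

The initialization is representable, so $(1-s)\theta_A^{(t)}+s\theta_B^{(t)}$ is representable for every fixed $s\in[0,1]$. By (1), each coordinate of $F_N^{(t)}(s)$ is the average of a program vector. Prop. A.4 gives a deterministic $F_\infty^{(t)}(s)$ with

$$\big|F_N^{(t)}(s)-F_\infty^{(t)}(s)\big|=\widetilde O(N^{-1/2}). \tag{9}$$

Apply this on $\mathcal S\cup\{0,1\}$ and at the finitely many times $t$. Since $\Lambda$ is locally Lipschitz, (4) transfers the rate to $C,J,G$. This proves (i).

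**Step ②: The whole chord.** For any program vector $a$, prop. A.4 applied to $a\odot a$ shows that $\|a\|$ converges almost surely to a constant. By (5) and (8), there is thus a deterministic $K$ such that, almost surely for all large $N$, every block $u_j,W_l,v_c$ of both endpoints has norm at most $K$. Along the chord, each block is then bounded by $K$ and is $2K$-Lipschitz in $s$.

Each operation in (1) preserves the property of being bounded and Lipschitz in $s$ with constants independent of $N$. This is clear for fixed linear combinations. The bilinear maps $(W,a)\mapsto Wa$ and $\langle\cdot,\cdot\rangle$ have norm one. The activation satisfies $\|\varphi(a)-\varphi(a')\|\le\sup|\varphi'|\,\|a-a'\|$ and sends the zero vector to a vector of norm $|\varphi(0)|$.

So there is a deterministic $K'$ such that, almost surely, $F_N^{(t)}$ is $K'$-Lipschitz for all large $N$. Applying (9) at any two points shows that $F_\infty^{(t)}$ is $K'$-Lipschitz as well. Hence, for all large $N$ and every integer $n\ge1$,

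$$\sup_s\big|F_N^{(t)}(s)-F_\infty^{(t)}(s)\big|\le\max_{0\le i\le n}\big|F_N^{(t)}(i/n)-F_\infty^{(t)}(i/n)\big|+\frac{2K'}{n}.$$

Sending $N\to\infty$ and then $n\to\infty$ proves (ii) for $F$. Since $\Lambda$ is Lipschitz on bounded sets, (4) gives (ii) for $C,J,G$ and shows that their limits are Lipschitz.

**Step ③: Random histories.** For each fixed history, bounded convergence gives, coordinatewise,

$$\arctan F_\infty^{(t)}(s)=\lim_{N\to\infty}\mathbb E_{\theta_N^{(0)}}\big[\arctan F_N^{(t)}(s)\big].$$

The right side involves only the marginal laws of the initializations, so the limit is the same for every coupling. It is also measurable in the history, by Fubini's theorem. Indeed, difference quotients show that $\nabla\ell$ is jointly measurable, so $F_N^{(t)}(s)$ is jointly measurable in the history and the initialization. The limiting curves are continuous in $s$, and are therefore measurable as random continuous functions.

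Finally, take a regular conditional law of $(\theta_N^{(0)})_N$ given $\mathcal H$. Each of the countably many $\theta_N^{(0)}$ is independent of $\mathcal H$, so for almost every history this law is a coupling of the prescribed initializations. Steps ① and ② then give (i) and (ii) with conditional probability one. Taking the expectation of these conditional probabilities gives both statements almost surely. □
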